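\documentclass{siamltex}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\Proof}{\par\smallskip\noindent\upshape\underline{Proof:}\\}

\newcommand{\C}{\mathbb{C}}
\newcommand{\mY}{\mathbb{Y}}\newcommand{\mU}{\mathbb{U}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cP}{\mathcal{P}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
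\newcommand{\bb}{\mathbf{b}}\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bO}{\mathbf{0}}
\newcommand{\opspan}{\operatorname{span}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Mstab}{\textsf{$\mathcal{M}$($s$)stab($\ell$)}}
\newcommand{\IDRstab}{\textsf{IDR($s$)stab($\ell$)}}

\title{The Dimension of $\mathcal{M}$-Spaces for Generic Cut-Spaces and the Termination of M($s$)stab($\ell$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuenhofen's generalization of the IDR theorem shows that the $\cM$-spaces behind the recycling method \Mstab{} are nested, but leaves their dimension open. We determine this dimension for every square matrix and every nested sequence of add-spaces. We assume that the cut-spaces are generic and that the relaxations are fixed and are not reciprocals of eigenvalues. The result is a maximum over divisors of the minimal polynomial. Under a rank condition it proves the conjectured recursion for the dimensions. Without that condition the recursion can fail, even in the canonical case.

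We also treat adaptive relaxations in \Mstab. Let $s\ge2$, let the $N\times N$ system matrix have geometric multiplicities below $s$, and fix a nonzero initial residual. For a generic cut-space and data recycled from level $J$, the $\cM$-space of level $j>J$ vanishes for all complex relaxations if and only if $js\ge N+2J$ or $j(s-1)\ge N-1$. All results concern exact arithmetic.
\end{abstract}

\begin{AMS}
Primary, 65F10; Secondary, 15A03, 93B27.
\end{AMS}

\begin{keywords}
Sequences of linear systems, Krylov subspace recycling, induced dimension reduction, Sonneveld spaces, finite termination, controlled invariant subspaces.
\end{keywords}

\section{Introduction}
We study the subspaces that govern a short-recurrence method for linear systems
\begin{align*}
\bA\,\bx^{(\iota)}=\bb^{(\iota)},\qquad \iota=1,2,\dots,
\end{align*}
which share a matrix $\bA\in\C^{N\times N}$ and whose right-hand sides arrive one at a time.

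\subsection{Recycling by Induced Dimension Reduction}
An induced dimension reduction (IDR) method forces its residuals into a chain of shrinking subspaces, the Sonneveld spaces. The method \Mstab{} of Neuenhofen \cite{N16} carries this chain over to the next system. A Sonneveld space of high level is enlarged until it contains the new residual, and the shrinking resumes from there. The enlarged spaces are called $\cM$-spaces.

Such a method rests on two facts. The spaces must be nested, so that the recurrences are valid. Their dimensions must also fall quickly, since otherwise nothing is gained.

\subsubsection{Literature Review}
The IDR theorem goes back to Wesseling and Sonneveld \cite{WS}. Sonneveld and van Gijzen \cite{SvG} extended it to a cut-space of dimension $s$ and studied the loss of dimension per level. Sonneveld spaces are polynomial images of orthogonal complements of block Krylov spaces \cite{Gut,SSvG}. Their generic dimension is therefore known from the analyses of the block Wiedemann algorithm by Kaltofen \cite{Kal} and Villard \cite{Vil}; see also Rosenbrock \cite{Ros}.

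Miltenberger \cite{Mil} reused the auxiliary vectors of \textsf{IDR($s$)} for a later system. Neuenhofen \cite{N16} explained this by $\cM$-spaces and combined it with \IDRstab{} \cite{SlvG}. His Theorem~1 states that $\cM$-spaces are nested and depend monotonically on their cut-spaces $\cP_j$ and add-spaces $\cQ_j$. In Remark~2 of that paper he conjectures, with numerical support, that in the canonical case (recalled in section~2) the bound
\begin{align}
\dim\cM_j\le\max\{0,\ \dim\cM_{j-1}-\dim\cP_j\}+\dim\cQ_j \label{eq:conj}
\end{align}
holds and is sharp. The termination counts in \cite{N16} rely on this bound. The method was developed further by Neuenhofen and Greif \cite{NG} and in \cite{N17}. We know of no proof of \eqref{eq:conj} in the presence of add-spaces, and of no formula for $\dim\cM_j$.

Several of our tools come from control theory. For constant cut- and add-spaces, the recursion for $\cM_j$ is a shifted form of the iteration for conditioned invariant subspaces of Basile and Marro \cite{BM}. We use controlled invariant subspaces \cite{BM,Won} and their description by polynomials \cite{FW}. We also use a variant of the fact that generic systems with more outputs than inputs have no zeros \cite{AD}.

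\subsubsection{Outline}
Every vector of $\cM_j$ is the end point of a trajectory of the recursion. If some trajectory consists of independent vectors, then generic cuts impose independent conditions, and $\dim\cM_j$ is found by counting. Otherwise we show that all trajectories obey one linear recurrence. After imposing this recurrence we can count again.

\subsection{New Contributions}
Theorem~\ref{thm:main} gives the exact dimension of every $\cM$-space with generic cut-spaces. The matrix may be derogatory or defective, the nested add-spaces are arbitrary, and both kinds of spaces may change from level to level. The relaxations must be fixed and must not be reciprocals of eigenvalues. In this setting, Corollary~\ref{cor:expected} proves \eqref{eq:conj} under a rank condition, with equality from the first level that cuts more than it adds. Section~\ref{sec:counter} disproves \eqref{eq:conj} in its original generality. Corollary~\ref{cor:generic} treats generic add-spaces.

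In practice the relaxations are computed from the iterates, so they depend on the cut-space. Theorem~\ref{thm:mstab} covers this for the spaces used in \Mstab. Under the same rank condition and for a generic cut-space, it gives the exact worst-case termination level over all relaxations.

\subsection{Structure}
Section~2 recalls $\cM$-spaces and describes them by polynomials. Section~3 collects properties of generic cut-spaces. In section~4 we prove the dimension theorem and apply it to \Mstab. Section~5 contains two examples.

\section{$\cM$-spaces}

\subsection{Geometric Idea}
\begin{Definition}[$\cM$-spaces, \cite{N16}]
Take nonzero \emph{relaxations} $\omega_1,\omega_2,\ldots\in\C$, \emph{cut-spaces} $\cP_1\subseteq\cP_2\subseteq\cdots$ and \emph{add-spaces} $\cQ_1\supseteq\cQ_2\supseteq\cdots$ in $\C^N$. Put $\cM_0=\C^N$ and
\begin{align*}
\cM_j=(\bI-\omega_j\bA)(\cM_{j-1}\cap\cP_j^\perp)+\cQ_j .
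\end{align*}
We write $s_i=\dim\cP_i$ and $q_i=\dim\cQ_i$. The relaxations are \emph{admissible} if every $\bI-\omega_i\bA$ is invertible. The \emph{stabilization polynomials} are
\begin{align*}
p_{i,j}(z)=\prod_{k=i+1}^{j}(1-\omega_kz),\qquad p_{j,j}=1 .
\end{align*}
\end{Definition}

For $\cP_i=\cP$ of dimension $s$ and $\cQ_i=\{\bO\}$ these are the Sonneveld spaces $\cG_j$. Let $\cK_j(\bA^H;\cP)=\sum_{k<j}(\bA^H)^k\cP$. The \emph{canonical case} is the case $\dim\cK_j(\bA^H;\cP)=\min\{N,js\}$ for all $j$. For admissible relaxations this means $\dim\cG_j=\max\{0,N-js\}$; see \cite{Gut}.

\begin{Definition}[Trajectory]
A \emph{trajectory} of level $j$ is a sequence $\bx_0,\dots,\bx_j$ in $\C^N$ with
\begin{align*}
\bx_{i-1}\perp\cP_i\quad\text{and}\quad\bu_i:=\bx_i-(\bI-\omega_i\bA)\bx_{i-1}\in\cQ_i,\qquad i=1,\dots,j.
\end{align*}
\end{Definition}
By induction, $\cM_j$ is the set of end points $\bx_j$ of trajectories.

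\paragraph{Intuition}
A trajectory has $N+\sum_iq_i$ free parameters and must satisfy $\sum_is_i$ equations. This count is behind \eqref{eq:conj}. It can go wrong if the vectors $\bx_i$ are tied together by a recurrence of order $t$. Then only $t$ of them are independent, and a cut vector removes at most $t$ dimensions, however often it is applied.

\subsection{A Polynomial Description}
Fix $j\ge1$ and put $\pi=p_{0,j}$. For a subspace $\cW$, let $\cW[z]$ be the polynomials with coefficients in $\cW$. Since $\deg p_{i,j}=j-i$, every $W\in\C^N[z]$ has a unique expansion
\begin{align*}
W=\pi\,W_0+\sum_{i=1}^jp_{i,j}\,\bw_i,\qquad W_0\in\C^N[z],\quad\bw_i\in\C^N .
\end{align*}
We call the $\bw_i$ the \emph{Newton coefficients} of $W$. Define
\begin{align*}
\mY=\{W:\ \bw_i\perp\cP_i\ \text{for all }i\},\qquad\mU=\{W:\ \bw_i\in\cQ_i\ \text{for all }i\}.
\end{align*}
Both spaces contain $\pi\,\C^N[z]$. Both are closed under multiplication by scalar polynomials, because $z\,p_{i,j}=(p_{i,j}-p_{i-1,j})/\omega_i$ and the spaces $\cP_i^\perp$ and $\cQ_i$ decrease with $i$.

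\begin{Lemma}[Polynomial Form of $\cM$-spaces]\label{lem:poly}
For all nonzero relaxations,
\begin{align*}
\cM_j=\C^N\cap\big((z\bI-\bA)\,\mY+\mU\big).
\end{align*}
Moreover, let $\bx=(z\bI-\bA)Y+U$ with $Y\in\mY$ and $U\in\mU$. Then some trajectory with end point $\bx$ satisfies $Y\equiv\sum_{i=1}^j\omega_ip_{i,j}\bx_{i-1}$ modulo $\pi$.
\Proof
For any vectors $\bx_0,\dots,\bx_j$ and $\bu_i=\bx_i-(\bI-\omega_i\bA)\bx_{i-1}$ we have
\begin{align*}
\omega_i(z\bI-\bA)\bx_{i-1}=\bx_i-(1-\omega_iz)\bx_{i-1}-\bu_i .
\end{align*}
Multiplying by $p_{i,j}$ and summing over $i$ gives
\begin{align}
\bx_j=(z\bI-\bA)\sum_{i=1}^j\omega_ip_{i,j}\bx_{i-1}+\sum_{i=1}^jp_{i,j}\bu_i+\pi\,\bx_0 . \label{eq:tele}
\end{align}
Applied to a trajectory, this proves the inclusion $\subseteq$.

Conversely, let $\bx=(z\bI-\bA)Y+U$. Moving a multiple of $\pi$ into $U$, we may assume $\deg Y<j$. Write $Y=\sum_i\omega_ip_{i,j}\bx_{i-1}$, so that $\bx_{i-1}\perp\cP_i$, and put $\bx_j=\bx$. By \eqref{eq:tele} the $\bu_i$ are the Newton coefficients of $U$. Hence $\bu_i\in\cQ_i$. q.e.d.
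\end{Lemma}

\begin{Remark}[Nestedness]
Lemma~\ref{lem:poly} contains Theorem~1 of \cite{N16}. Indicating the level by an index, we have $\mU_{j+1}=(1-\omega_{j+1}z)\,\mU_j+\cQ_{j+1}[z]\subseteq\mU_j$, and likewise $\mY_{j+1}\subseteq\mY_j$. Hence $\cM_{j+1}\subseteq\cM_j$. Monotonicity in the cut- and add-spaces is immediate.
\end{Remark}

\section{Generic Cut-Spaces}
Fix $0\le s_1\le\dots\le s_j\le N$, and let $\cP_i$ be spanned by the first $s_i$ columns of $\bP\in\C^{N\times s_j}$. A statement holds for \emph{generic} $\bP$ if it holds outside the zero set of a nonzero polynomial in the entries of $\bP^H$. It then holds with probability one for a real or complex Gaussian $\bP$. The polynomial may depend on all data that were fixed before $\bP$. Finitely many generic statements hold simultaneously for generic $\bP$.

\subsection{Counting Conditions}
Dimensions of algebraic sets are taken over $\C$. We use two standard facts \cite[Ch.~I, \S6]{Sha}.
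\begin{enumerate}
\item For a dominant morphism $Z\to Z'$ of irreducible varieties, every nonempty fibre has dimension at least $\dim Z-\dim Z'$. Equality holds over a nonempty Zariski open subset of $Z'$.
\item A projective variety of dimension $n$ meets any $k\le n$ hyperplanes in a nonempty set of dimension at least $n-k$.
\end{enumerate}
The next lemma is the usual incidence argument.

\begin{Lemma}[Independent Cuts]\label{lem:cuts}
Let $\cB$ be a Zariski locally closed subset of an affine space. Let $\by_1,\dots,\by_t:\cB\to\C^N$ be regular maps whose values are linearly independent at every point. Fix levels $i_1,\dots,i_t\le j$ and put $\sigma=s_{i_1}+\dots+s_{i_t}$. For generic $\bP$, the set
\begin{align*}
\{\beta\in\cB:\ \by_k(\beta)\perp\cP_{i_k}\ \text{for }k=1,\dots,t\}
\end{align*}
is empty or has dimension at most $\dim\cB-\sigma$.
\Proof
For fixed $\beta$ the conditions are $\sigma$ independent linear equations for $\bP^H$. So the set $Z$ of all solutions $(\beta,\bP^H)$ has dimension at most $\dim\cB+Ns_j-\sigma$. Project each irreducible component of $Z$ to $\bP^H$. Either the image is not dense, or the generic fibre has dimension at most $\dim\cB-\sigma$. q.e.d.
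\end{Lemma}

We mostly apply this to linear maps $\by_k$ on a vector space $\cT$ that does not depend on $\bP$, with $\cB$ the open set on which their values are independent. The solutions in $\cT$ form a subspace $\cX$. For generic $\bP$ we obtain:
\begin{align}
\text{if the $\by_k$ are independent at some point of $\cX$, then }\dim\cX=\dim\cT-\sigma. \label{eq:count}
\end{align}
Indeed, $\cX\cap\cB$ is then dense in $\cX$, and the inequality $\ge$ is trivial.

\subsection{The Issue with Dependent Trajectories}
In this subsection we assume $s_1>q_1$. The following rank condition will play a special role:
\begin{align}
\codim\big(\range(\lambda\bI-\bA)+\cQ_1\big)\le s_1-q_1\quad\text{for all eigenvalues $\lambda$ of $\bA$.} \label{eq:H}
\end{align}
Let $\cV$ be the sum of all subspaces $\cS\subseteq\cP_1^\perp$ with $\bA\cS\subseteq\cS+\cQ_1$. It is the largest such subspace.

\begin{Lemma}[The Space $\cV$]\label{lem:V}
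For generic $\bP$ the following statements hold. None of them involves the relaxations.
\begin{enumerate}
\item[(i)] $\cQ_1\cap\cP_1^\perp=\{\bO\}$.
\item[(ii)] If $\bO\neq\bv\perp\cP_1$ and $(\lambda\bI-\bA)\bv\in\cQ_1$, then $\lambda$ is an eigenvalue of $\bA$.
\item[(iii)] There is a unique linear map $\bF:\cV\to\cV$ with $(\bA-\bF)\cV\subseteq\cQ_1$. Its eigenvalues are eigenvalues of $\bA$.
\item[(iv)] If \eqref{eq:H} holds, then $\cV=\{\bO\}$.
\end{enumerate}
\Proof
Part (i) follows from $q_1<s_1$.

For (ii), let $\cB$ consist of the pairs $(\lambda,\bu)$ in which $\lambda$ is not an eigenvalue and $\bO\ne\bu\in\cQ_1$. Put $\by_1=(\lambda\bI-\bA)^{-1}\bu$. By Lemma~\ref{lem:cuts} the solution set is empty or has dimension at most $q_1+1-s_1\le0$. It is invariant under scaling of $\bu$, so it is empty.

By (i) the sum $\cV+\cQ_1$ is direct, which defines $\bF$. If $\bF\bv=\lambda\bv$, then $(\lambda\bI-\bA)\bv\in\cQ_1$. So (iii) follows from (ii).

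For an eigenvalue $\lambda$, the space $\{\bv:(\lambda\bI-\bA)\bv\in\cQ_1\}$ has dimension $q_1+\codim(\range(\lambda\bI-\bA)+\cQ_1)$. Under \eqref{eq:H} this is at most $s_1$, so the space meets a generic $\cP_1^\perp$ trivially. Then $\bF$ has no eigenvector, which gives (iv). q.e.d.
\end{Lemma}

\begin{Lemma}[Dependent Trajectories]\label{lem:dep}
Let $\bP$ be as in Lemma~\ref{lem:V}, and let $\bx_0,\dots,\bx_j$ be a trajectory in which $\bx_0,\dots,\bx_{j-1}$ are linearly dependent. Then $\bx_j\in\cS+\cQ_1$ for an $\bF$-invariant subspace $\cS\subseteq\cV$ with $\dim\cS\le j-1$.
\Proof
Let $e\le j-1$ be minimal with $\bx_e\in\cS:=\opspan\{\bx_i:i<e\}$. We have $\cS\subseteq\cP_1^\perp$ and
\begin{align*}
\bA\bx_{i-1}=(\bx_{i-1}-\bx_i+\bu_i)/\omega_i\in\cS+\cQ_1\qquad(1\le i\le e).
\end{align*}
Hence $\cS\subseteq\cV$ and $\bF\cS\subseteq\cS$. If $\bx_{i-1}\in\cS$, then $\bx_i\in\cS+\cQ_1$. For $i<j$ we also have $\bx_i\perp\cP_1$, so $\bx_i\in\cS$ by Lemma~\ref{lem:V}(i). Induction from $\bx_e$ gives the claim. q.e.d.
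\end{Lemma}

\section{A Dimension Theorem for $\cM$-spaces}

\subsection{The Exact Dimension}
Let $a$ be the first level with $s_a>q_a$. By monotonicity, every $s_i$ with $i\ge a$ exceeds every $q_k$ with $k\ge a$. For $j\geq a$, counting suggests the dimension
\begin{align*}
E_j=N-\sum_{i=a}^j(s_i-q_i).
\end{align*}
For a monic polynomial $g$ of degree $t\le j-a$ we define
\begin{align*}
c_j(g)&=\codim\Big(\range g(\bA)+\sum_{i=j-t}^jp_{i,j}(\bA)\,\cQ_i\Big),\\
D_j(g)&=c_j(g)+\sum_{i=j-t}^jq_i-\sum_{i=j-t+1}^js_i .
\end{align*}
In particular $D_j(1)=q_j$. These numbers depend on the cut-spaces only through their dimensions.

\begin{Theorem}[Dimension of $\cM$-spaces]\label{thm:main}
Fix any $\bA\in\C^{N\times N}$, any add-spaces $\cQ_1\supseteq\dots\supseteq\cQ_j$ and any admissible relaxations. Let $\bP$ be generic. If $s_j\le q_j$, then $\cM_j=\C^N$. Otherwise
\begin{align}
\dim\cM_j=\max\Big\{E_j,\ \max_gD_j(g)\Big\}, \label{eq:main}
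\end{align}
where $g$ runs over the monic divisors of the minimal polynomial of $\bA$ with $0\le\deg g\le j-a$.
\Proof
\emph{Step 1: reduction to $a=1$.}
If $s_i\le q_i$, then $\cP_i^\perp+(\bI-\omega_i\bA)^{-1}\cQ_i=\C^N$ for generic $\bP$. So $\cM_{i-1}=\C^N$ implies $\cM_i=\C^N$. This proves the first claim. It also lets us discard the first $a-1$ levels and assume $a=1$. We take $\bP$ as in Lemma~\ref{lem:V}.

We first prove \eqref{eq:main} with $g$ running over the finite set $\Gamma$ of monic polynomials of degree at most $j-1$ whose roots are all eigenvalues of $\bA$. By admissibility, each $g\in\Gamma$ is coprime to $\pi$.

\emph{Step 2: uniqueness.}
Consider a trajectory for the constant spaces $\cP_1,\cQ_1$. Every trajectory for the given spaces is of this kind. If $\bx_i=\bO$ with $i\geq1$, then $(\bI-\omega_i\bA)\bx_{i-1}\in\cQ_1$. Lemma~\ref{lem:V}(ii) with $\lambda=1/\omega_i$ then gives $\bx_{i-1}=\bO$. So a trajectory is determined by its end point.

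The polynomial spaces that belong to $\cP_1,\cQ_1$ are
\begin{align*}
\mY'=\cP_1^\perp[z]+\pi\,\C^N[z]\supseteq\mY,\qquad\mU'=\cQ_1[z]+\pi\,\C^N[z]\supseteq\mU .
\end{align*}
The last part of Lemma~\ref{lem:poly}, with $\bx=\bO$, shows:
\begin{align}
Y\in\mY',\ \ U\in\mU',\ \ (z\bI-\bA)Y+U=\bO\quad\Longrightarrow\quad Y\equiv U\equiv\bO\pmod\pi . \label{eq:unique}
\end{align}

\emph{Step 3: lower bounds.}
Let $\cT$ be the space of sequences $\bx_0,\dots,\bx_j$ with $\bu_i\in\cQ_i$ for all $i$. Its dimension is $N+\sum_iq_i$. The trajectories form a subspace $\cX$ defined by $\sum_is_i$ equations. By Step~2,
\begin{align*}
\dim\cM_j=\dim\cX\ge E_j .
\end{align*}

Now let $g\in\Gamma$ have degree $t$, and define
\begin{align*}
\cT_g=\{(\bx,Y,U)\in\C^N\times\C^N[z]\times\mU:\ \deg U\le t,\ \ g\,\bx=(z\bI-\bA)Y+U\}.
\end{align*}
This space does not depend on $\bP$. Its polynomials $U$ have the form $\sum_{i=j-t}^jp_{i,j}\bu_i$ with $\bu_i\in\cQ_i$. By the remainder theorem, a matching $Y$ exists exactly when
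\begin{align*}
g(\bA)\bx=\sum_{i=j-t}^jp_{i,j}(\bA)\bu_i .
\end{align*}
It is then unique and has degree less than $t$. Therefore
\begin{align}
\dim\cT_g=c_j(g)+\sum_{i=j-t}^jq_i . \label{eq:dimTg}
\end{align}
Write $Y=\sum_{i=j-t+1}^jp_{i,j}\by_i$. Let $\cX_g\subseteq\cT_g$ be the subspace on which $Y\in\mY$, that is, $\by_i\perp\cP_i$ for $j-t<i\le j$. Then $\dim\cX_g\ge D_j(g)$.

Choose a polynomial $h$ with $hg\equiv1$ modulo $\pi$. For $(\bx,Y,U)\in\cX_g$ we have
\begin{align*}
\bx=(z\bI-\bA)\,hY+\big(hU+(1-hg)\bx\big)\in(z\bI-\bA)\mY+\mU ,
\end{align*}
so $\bx\in\cM_j$ by Lemma~\ref{lem:poly}. If $\bx=\bO$, then \eqref{eq:unique} gives $Y=U=\bO$, because both have degree less than $j$. Thus
\begin{align}
\cX_g\to\cM_j,\qquad(\bx,Y,U)\mapsto\bx \label{eq:embed}
\end{align}
is injective, and $\dim\cM_j\ge D_j(g)$.

\emph{Step 4: one of the bounds is attained.}
We take $\bP$ such that \eqref{eq:count} holds for $\cT$ with the maps $\bx_0,\dots,\bx_{j-1}$, and for each $\cT_g$, $g\in\Gamma$, with the maps $\by_{j-t+1},\dots,\by_j$. These are finitely many generic conditions.

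If $\bx_0,\dots,\bx_{j-1}$ are independent for some trajectory, then \eqref{eq:count} gives $\dim\cM_j=E_j$.

Otherwise Lemma~\ref{lem:dep} applies to every trajectory. Each $\bx\in\cM_j$ then has a unique decomposition $\bx=\bv+\bu$ with $\bv\in\cV$ and $\bu\in\cQ_1$. The minimal polynomial of $\bv$ with respect to $\bF$ has degree at most $j-1$. The components $\bv$ form a subspace $\cW\subseteq\cV$.

Let $g$ be the monic polynomial of least degree $t$ with $g(\bF)\cW=\{\bO\}$. It has finitely many proper monic divisors, and $\cW$ is not a finite union of proper subspaces. So some $\bv^*\in\cW$ has minimal polynomial $g$. Hence $t\le j-1$, and $g\in\Gamma$ by Lemma~\ref{lem:V}(iii).

We claim that \eqref{eq:embed} is onto for this $g$. For $\bx=\bv+\bu\in\cM_j$, write $g(z)-g(\zeta)=(z-\zeta)\,\tilde g(z,\zeta)$ and put
\begin{align*}
Y=\tilde g(z,\bF)\,\bv\in\cV[z],\qquad U=g\,\bu+(\bA-\bF)Y\in\cQ_1[z].
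\end{align*}
Since $g(\bF)\bv=\bO$, we have $(z\bI-\bF)Y=g\,\bv$. It follows that $(z\bI-\bA)Y+U=g\,\bx$, and clearly $\deg U\le t$. By Lemma~\ref{lem:poly} we can also write $\bx=(z\bI-\bA)Y^0+U^0$ with $Y^0\in\mY$ and $U^0\in\mU$. Apply \eqref{eq:unique} to $Y-gY^0$ and $U-gU^0$. It gives $Y\equiv gY^0$ and $U\equiv gU^0$ modulo $\pi$. So $Y\in\mY$ and $U\in\mU$, which means $(\bx,Y,U)\in\cX_g$. This proves the claim.

For $\bv=\bv^*$, the coefficients of $Y$ span the same space as $\bv^*,\bF\bv^*,\dots,\bF^{t-1}\bv^*$, which has dimension $t$. So $\by_{j-t+1},\dots,\by_j$ are independent at this point of $\cX_g$. By \eqref{eq:count} and \eqref{eq:dimTg},
\begin{align*}
\dim\cM_j=\dim\cX_g=D_j(g).
\end{align*}
For $t=0$ there are no cuts in $\cX_g$, and this equality is immediate.

\emph{Step 5: divisors suffice.}
For $g\in\Gamma$ of degree $t$, let $g'$ be the greatest common divisor of $g$ and the minimal polynomial of $\bA$. Put $t'=\deg g'$. Then $\range g'(\bA)=\range g(\bA)$ and $t'\le t$, so $c_j(g')\ge c_j(g)$. Consequently
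\begin{align*}
D_j(g')-D_j(g)\ge\sum_{i=j-t+1}^{j-t'}(s_i-q_{i-1})\ge0 .
\end{align*}
The maximum over $\Gamma$ is therefore attained at a divisor of the minimal polynomial. q.e.d.
\end{Theorem}

\subsection{Two Closed Forms}
We first return to conjecture \eqref{eq:conj}.

\begin{Corollary}[The Expected Dimension]\label{cor:expected}
In the setting of Theorem~\ref{thm:main}, suppose that
\begin{align}
\codim\big(\range(\lambda\bI-\bA)+\cQ_a\big)\le s_a-q_a\quad\text{for all eigenvalues $\lambda$.} \label{eq:Ha}
\end{align}
Then for $j\ge a$ and generic $\bP$,
\begin{align}
\dim\cM_j=\max\{q_j,E_j\}=\max\{0,\ \dim\cM_{j-1}-s_j\}+q_j . \label{eq:expected}
\end{align}
If the cut- and add-spaces do not depend on the level, then \eqref{eq:Ha} is also necessary for \eqref{eq:expected} to hold at all levels.
\Proof
After Step~1 above, \eqref{eq:Ha} is condition \eqref{eq:H}. So $\cV=\{\bO\}$, and only $g=1$ can arise in Step~4. This gives the first equality. The second is clear if $\dim\cM_{j-1}=E_{j-1}$, where $E_{a-1}:=N$. Otherwise $j>a$ and $\dim\cM_{j-1}=q_{j-1}>E_{j-1}$. As $q_{j-1}<s_j$, both sides then equal $q_j$.

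Now let the spaces be constant, of dimensions $s>q$, and let \eqref{eq:Ha} fail at $\lambda$. For $j\ge2$, the number $c_j(z-\lambda)$ equals the codimension in \eqref{eq:Ha}. Hence $D_j(z-\lambda)>q$ for all $j\geq 2$, whereas $\max\{q,E_j\}=q$ for large $j$. q.e.d.
\end{Corollary}

Condition \eqref{eq:Ha} holds for all add-spaces if no eigenvalue has geometric multiplicity above $s_a-q_a$. In particular it always holds for nonderogatory matrices. Below level $a$, inequality \eqref{eq:conj} is trivial because $\dim\cM_j=N$ and $s_j\le q_j$.

Next let $\cQ_i$ be spanned by the first $q_i$ columns of a matrix $\bQ\in\C^{N\times q_1}$. Let $\psi_1,\psi_2,\dots$ be the invariant factors of $\bA$, ordered so that $\psi_{m+1}$ divides $\psi_m$ and continued by ones. Put
\begin{align*}
d_m=\deg\psi_m,\qquad\mu_t=\sum_m\min\{d_m,t\}.
\end{align*}

\begin{Corollary}[Generic Add-Spaces]\label{cor:generic}
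Fix any $\bA$, admissible relaxations and $j\ge a$. For generic $\bQ$, and then for generic $\bP$,
\begin{align*}
\dim\cM_j=\max\Big\{E_j,\ \ q_j+\max_{0\le t\le j-a}\Big(\mu_t-\sum_{i=j-t+1}^js_i\Big)\Big\}.
\end{align*}
\Proof
As before we may assume $a=1$. For $\deg g=t$ we have
\begin{align*}
\dim\ker g(\bA)=\sum_m\deg\gcd(g,\psi_m)\le\mu_t .
\end{align*}
If $t\le d_1$, equality holds for any $g$ of degree $t$ that lies between two consecutive invariant factors in the order of divisibility. Values $t>d_1$ do not increase the inner maximum, because $\mu_t=\mu_{d_1}$ for them.

For such a $g$, the space $\cT_g$ contains a triple with $\bx=\bv+\bu$ and $U=g\,\bu$ for all $\bv\in\ker g(\bA)$ and $\bu\in\cQ_j$. Hence $\dim\cT_g\ge\mu_t+q_j$. With \eqref{eq:dimTg} and \eqref{eq:main} this proves $\ge$.

For the other inequality, let $g$ be any polynomial in \eqref{eq:main}, of degree $t$, and put $\bB=\bA^T$. Then $c_j(g)$ is the dimension of
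\begin{align*}
\cC=\{\bw\in\ker g(\bB):\ \bu^Tp_{i,j}(\bB)\bw=0\ \text{ for all }\bu\in\cQ_i,\ j-t\le i\le j\}.
\end{align*}
Let $h$ be the monic polynomial of least degree $e$ with $h(\bB)\,\cC=\{\bO\}$. It divides $g$. As in Step~4, some $\bw^*\in\cC$ has minimal polynomial $h$. Put $k=j-t+e-1$. The $e$ vectors
\begin{align*}
p_{i,j}(\bB)\bw^*=p_{k,j}(\bB)\,p_{i,k}(\bB)\bw^*,\qquad j-t\le i\le k,
\end{align*}
are independent, since $p_{k,j}(\bB)$ is invertible and the $p_{i,k}$ have the degrees $0,\dots,e-1$.

Apply \eqref{eq:count} on $\ker h(\bB)$ to these $e$ maps, with $\bQ^T$ in the role of $\bP^H$. Only finitely many pairs $(g,h)$ occur, so one generic $\bQ$ serves them all. The solution space contains $\cC$, and hence $c_j(g)\le\mu_e-\sum_{i=j-t}^{k}q_i$. This is trivially true for $e=0$ as well. Therefore
\begin{align*}
D_j(g)\le\mu_e+\sum_{i=j-t+e}^jq_i-\sum_{i=j-t+1}^js_i\le\mu_e+q_j-\sum_{i=j-e+1}^js_i .
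\end{align*}
In the last step we dropped $t-e$ terms $q_i$ together with $t-e$ larger terms $s_i$. q.e.d.
\end{Corollary}

Without add-spaces and with a constant cut-space, the corollary reduces to the known formula $\dim\cG_j=\max\{N-js,\ \sum_{m>s}d_m\}$; cf.\ \cite{Vil}.

\subsection{Application: Termination of \Mstab}
Suppose that \Mstab{} recycles auxiliary vectors from $\cG_J$, $J\ge1$, and starts with the residual $\br\neq\bO$. It then works with the spaces
\begin{align}
\cP_i=\cP,\quad\dim\cP=s,\qquad\cQ_i=\begin{cases}\opspan\{\br\}&\text{for }i\le J,\\ \{\bO\}&\text{for }i>J.\end{cases} \label{eq:setting}
\end{align}
Barring breakdown, its residual lies in $\cM_{J+k}$ after $k$ further levels \cite[sec.~4.2]{N16}.

Theorem~\ref{thm:main} fixes the relaxations before $\bP$ is drawn, whereas the algorithm computes them afterwards. Part~(b) of the next theorem allows for any such dependence.

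\begin{Theorem}[Termination Level]\label{thm:mstab}
Consider \eqref{eq:setting} with $2\le s\le N$, a fixed $\br\ne\bO$ and $j>J$. Assume
\begin{align*}
\codim\big(\range(\lambda\bI-\bA)+\opspan\{\br\}\big)\le s-1\quad\text{for all eigenvalues $\lambda$,}
\end{align*}
which holds for every $\br$ if all geometric multiplicities are below $s$.
\begin{enumerate}
\item[(a)] For fixed admissible relaxations and generic $\bP$,
\begin{align*}
\dim\cM_j=\max\{0,\ N+J-js\}.
\end{align*}
\item[(b)] For generic $\bP$, we have $\cM_j=\{\bO\}$ for \emph{all} nonzero complex relaxations if and only if
\begin{align}
js\ge N+2J\qquad\text{or}\qquad j(s-1)\ge N-1 . \label{eq:threshold}
\end{align}
If \eqref{eq:threshold} fails, then $\cM_j\ne\{\bO\}$ for some admissible relaxations.
\end{enumerate}
\Proof
Part (a) is Corollary~\ref{cor:expected}. We prove (b), taking $\bP$ as in Lemma~\ref{lem:V}. Thus $\cV=\{\bO\}$ and $\br\notin\cP^\perp$.

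\emph{Step 1: trajectories without relaxations.}
Let $\Pi_k$ be the scalar polynomials of degree at most $k$. Let $\cL$ be the space of linear maps $L:\Pi_{j-1}\to\C^N$ for which there is a linear functional $\phi$ on $\Pi_{j-2}$ with
\begin{align*}
L(zh)=\bA\,L(h)+\phi(h)\,\br\qquad\text{for all }h\in\Pi_{j-2}.
\end{align*}
The map $L$ determines $\phi$, and $(L(1),\phi)$ are free coordinates on $\cL$. So $\dim\cL=N+j-1$. Put $\cL_{\cP}=\{L\in\cL:\ \range L\perp\cP\}$.

Every nonzero $L\in\cL_\cP$ is injective. To see this, suppose that $L$ is not injective. Take the least $e\le j-1$ with $L(z^e)\in\cS:=\opspan\{L(z^i):i<e\}$. Then $\bA\cS\subseteq\cS+\opspan\{\br\}$, so $\cS\subseteq\cV=\{\bO\}$ and $L(1)=\bO$. Further, $L(z^i)=\bO$ implies $L(z^{i+1})\in\opspan\{\br\}\cap\cP^\perp=\{\bO\}$. Hence $L=0$.

For any nonzero relaxations, $p_{0,0},\dots,p_{0,j-1}$ is a basis of $\Pi_{j-1}$. Setting $\bx_i=L(p_{0,i})$ gives
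\begin{align*}
\bx_i=(\bI-\omega_i\bA)\bx_{i-1}-\omega_i\,\phi(p_{0,i-1})\,\br\qquad(1\le i<j).
\end{align*}
Complete this by $\bx_j=(\bI-\omega_j\bA)\bx_{j-1}$. The trajectories for \eqref{eq:setting} then correspond exactly to the maps $L\in\cL_\cP$ with $\phi(p_{0,i-1})=0$ for $J<i<j$. With $f=p_{0,J}$, these conditions are equivalent to
\begin{align}
\phi(z^lf)=0,\qquad0\le l\le j-J-2 . \label{eq:bilinear}
\end{align}
They are $j-J-1$ equations, bilinear in $(L,f)$.

\emph{Step 2: counting.}
For a subspace $\cH\subseteq\Pi_J$, let $\Sigma(\cH)$ be the set of solutions $(L,f)$ of \eqref{eq:bilinear} with $0\ne L\in\cL_\cP$ and $0\ne f\in\cH$. For each $f\neq0$, the equations \eqref{eq:bilinear} are independent conditions on $\phi$. So the solutions with injective $L\in\cL$ and $0\ne f\in\cH$ form a locally closed set $\cB$ of dimension at most $\dim\cH+N+J$.

Apply Lemma~\ref{lem:cuts} to $\cB$ and the maps $L(1),\dots,L(z^{j-1})$. By Step~1 the solution set is $\Sigma(\cH)$. Thus, for fixed $\cH$ and generic $\bP$,
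\begin{align}
\Sigma(\cH)=\emptyset\qquad\text{or}\qquad\dim\Sigma(\cH)\le\dim\cH+N+J-js . \label{eq:Sigma}
\end{align}
Likewise, \eqref{eq:count} gives $\cL_\cP=\{0\}$ or $\dim\cL_\cP=N-1-j(s-1)$.

\emph{Step 3: sufficiency.}
If $j(s-1)\ge N-1$, then $\cL_\cP=\{0\}$. If $js\ge N+2J$, then \eqref{eq:Sigma} bounds the dimension of $\Sigma(\Pi_J)$ by one. A nonempty $\Sigma(\Pi_J)$ has dimension at least two, because $L$ and $f$ can be scaled separately. So it is empty. In both cases the zero trajectory is the only one, whatever the relaxations are.

\emph{Step 4: necessity.}
Suppose that both inequalities in \eqref{eq:threshold} fail. The space $\cL_\cP$ is defined by $js$ equations in $\cL$, so $\dim\cL_\cP\ge N-1-j(s-1)\ge1$. In the Segre embedding of $\mathbb P(\cL_\cP)\times\mathbb P(\Pi_J)$, the equations \eqref{eq:bilinear} are linear. Their common zero set is therefore nonempty, of dimension at least
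\begin{align*}
(\dim\cL_\cP-1)+J-(j-J-1)\ge N+2J-1-js\ge0 .
\end{align*}
Hence $\dim\Sigma(\Pi_J)\ge N+2J+1-js$.

Consider the finitely many hyperplanes $\cH$ of $\Pi_J$ given by $\deg f<J$, by $f(0)=0$, and by $f(\lambda)=0$ for an eigenvalue $\lambda$. By \eqref{eq:Sigma}, each $\Sigma(\cH)$ has dimension at most $N+2J-js$. So some $(L,f)\in\Sigma(\Pi_J)$ avoids all of them. After scaling, $f=p_{0,J}$ for admissible $\omega_1,\dots,\omega_J$. Choose the remaining relaxations admissible too. As $L$ is injective, the corresponding trajectory has $\bx_{j-1}=L(p_{0,j-1})\ne\bO$. Therefore $\bO\ne\bx_j\in\cM_j$. q.e.d.
\end{Theorem}

\begin{Remark}[Cost]
Assume the hypotheses of Theorem~\ref{thm:mstab}, and recycle from level $J=\lfloor N/s\rfloor-1\geq1$. For generic $\bP$, the second inequality in \eqref{eq:threshold} shows that fewer than
\begin{align*}
\frac{N}{s(s-1)}+3
\end{align*}
further levels suffice, for every rule that selects nonzero relaxations. Each level costs $s+1$ matrix-vector products. Barring breakdown, \Mstab{} with $\ell=1$ thus needs $O(N/s+s)$ products for the new system. The corresponding bound without recycling is $(s+1)\lceil N/s\rceil$. The residual $\br$ need not be random, but it must be chosen independently of $\bP$.
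\end{Remark}

\section{Examples}
The numbers in this section are evaluations of the formulas above.

\subsection{A Tridiagonal Test Problem}
The termination experiments in \cite[sec.~5.2]{N16} use $\bA=\operatorname{tridiag}(2,3,1)$ with $N=40$. This is an unreduced Hessenberg matrix, hence nonderogatory, so Theorem~\ref{thm:mstab} applies to every $\br\neq\bO$. Table~\ref{tab:levels} lists the first level at which the spaces vanish.

\begin{table}[h]
\centering
\begin{tabular}{||c|c||c|c|c||}
\hline\hline
$s$&$J$&$\cG_j$&$\cM_j$, fixed relaxations&$\cM_j$, worst relaxations\\
\hline
2&19&20&30&39\\
4&9&10&13&13\\
4&8&10&12&13\\
\hline\hline
\end{tabular}
\caption{First level $j$ with a zero space, for $N=40$ and generic $\bP$. The recycled run starts at level $J$.}
\label{tab:levels}
\end{table}

The fourth column agrees with the levels predicted in \cite{N16}. For $s=4$, no choice of relaxations can cost more than one extra level. For $s=2$, the worst choice needs $39-19=20$ levels, which is as many as without recycling.

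\subsection{Failure of the Conjecture in the Canonical Case}\label{sec:counter}
Let $s\ge2$ and $d\ge3$. Let $\bA$ be diagonal of order $N=sd$, with distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_d$, each of multiplicity $s$. Fix admissible relaxations and a generic $\bP$. Corollary~\ref{cor:expected} without add-spaces gives $\dim\cG_j=\max\{0,N-js\}$. So we are in the canonical case.

In \eqref{eq:setting}, take $J=d-1$ and let $\br$ be an eigenvector for $\lambda_1$. Let $j\ge d$, and let $g$ be a divisor of the minimal polynomial of degree $t\le j-1$. Then $c_j(g)=st-\varepsilon$, where $\varepsilon=1$ if $g(\lambda_1)=0$ and $j-t\le J$, and $\varepsilon=0$ otherwise. Hence
\begin{align*}
D_j(g)=\max\{0,\ d-j+t\}-\varepsilon .
\end{align*}
This is largest for $g=(z-\lambda_2)\cdots(z-\lambda_d)$. Since $E_j=d-1-s(j-d)\le 2d-1-j$, Theorem~\ref{thm:main} gives
\begin{align*}
\dim\cM_j=\max\{0,\ 2d-1-j\}\qquad(j\ge d).
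\end{align*}
Each level removes one dimension instead of $s$. In particular $\dim\cM_d=d-1$ and $\dim\cM_{d+1}=d-2$, which contradicts \eqref{eq:conj}.

For the same matrix and a generic $\br$, Corollary~\ref{cor:generic} gives the expected value $\max\{0,N+J-js\}$. So the position of the add-spaces relative to $\bA$ matters, and this is what the term $c_j(g)$ records.

\section{Conclusion}
We strengthened the nestedness theorem for $\cM$-spaces to an exact dimension formula. It holds for all matrices and all nested add-spaces, with generic cut-spaces and fixed admissible relaxations. The conjectured recursion is true under the rank condition \eqref{eq:Ha} and false in general. Under that condition and for a generic cut-space, we also found the exact level at which the spaces of \Mstab{} vanish for all relaxations.

These are statements about subspaces in exact arithmetic. They do not exclude breakdowns of a particular implementation, and they do not describe the residual norms before termination.

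\end{document}
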